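# A Short Proof That Balanced Wandering Can Be Slower Than Random Action Selection

Claude

*Autonomous unpublished manuscript*

**Abstract:** Carden and Walker gave a condition on a Markov decision process under which sampling actions without replacement takes longer on average to reach a goal state than sampling with replacement. They also showed that the condition can be met whenever there are at least three states and two actions. This paper proves their theorem in a few lines. After two epochs, an unfinished run needs at least one more step, and on average at most a geometric waiting time. Using the first bound for one strategy and the second for the other gives the theorem under a slightly weaker condition. A short proof of the opposite inequality for two states is included.

**Keywords:** balanced wandering; without-replacement sampling; hitting times; Markov decision processes

## 1. Introduction

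Suppose that two cards are drawn from a deck of $M$, the first being returned before the second is taken. With probability $1/M$ the second card repeats the first. Otherwise it is uniform among the other $M-1$ cards, just as if the first had been kept out. Over two draws, therefore, comparing sampling with and without replacement amounts to asking whether a repeat is welcome.

Usually it is not. Hoeffding [1] showed that for convex functions of a sample sum, the expectation without replacement never exceeds the expectation with replacement. Avoiding repeats has also been used to improve random walks, both for sampling a network [2] and for covering a graph [3].

In reinforcement learning, the same idea appears as the *balanced wandering* of Kearns and Singh [4], where the agent always takes an action that it has tried least often in the current state. Walker [5] studied exploration based on permutations of the actions. Carden and Walker [6] then found that balanced wandering can be slower than uniformly random actions at reaching a goal. Their main result, Theorem 3 of [6], gives a sufficient condition and a family of processes satisfying it.

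Their proof, the only earlier one known to me, has three components: a term-by-term estimate of the difference of two tail series, an appendix enumerating two-step paths, and a second-derivative argument for a cubic. The proof below needs none of these. One inequality for the time remaining after two epochs replaces the first, and improves the condition by a factor of $c$. The standard observation about cards replaces the second. The third reduces to a linear inequality. The decision to examine the second epoch, the identity (6), and the family (4) are due to Carden and Walker, but no result of theirs is assumed.

Section 2 fixes notation. Section 3 treats two states. Section 4, which does not depend on Section 3, proves the main theorem. Section 5 solves an example exactly, and Section 6 closes with open questions.

## 2. Preliminaries

The notation follows [6]. A Markov decision process (MDP) has states $S=\{1,\dots,N\}$ and actions $A=\{1,\dots,M\}$. Using action $m$ in state $i$ leads to state $j$ with probability $\Pr(i,j,m)$, whatever the earlier history. The process starts in state $1$, and the goal is state $N$, which is assumed accessible from every state. Two strategies are compared.

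- **Random Action Selection (RAS):** each action is drawn uniformly from $A$, independently of the past.
- **Balanced Wandering (BW):** each action is drawn uniformly from those used least often so far in the current state. Equivalently, every state works through its own sequence of independent uniform permutations of $A$.

The strategies coincide if $M=1$, so $M\ge2$ throughout. Let $\tau_R$ and $\tau_B$ count the transitions needed to reach the goal under RAS and BW. The statement examined in [6] is the following.

**Hypothesis 1.** *Every such MDP satisfies $\mathbb E[\tau_B]\le\mathbb E[\tau_R]$.*

## 3. A Proof for $N=2$

The two-state case is Theorem 2 of [6], where the tail inequality below is obtained, for $k\le M$, from Maclaurin's inequality. It is enough to interchange two actions, as in the familiar symmetrization proof of Chebyshev's sum inequality.

**Theorem 1.** *If $N=2$, then $\Pr(\tau_B>k)\le\Pr(\tau_R>k)$ for all $k\ge0$. Hence $\mathbb E[\tau_B]\le\mathbb E[\tau_R]$, with equality only if $\Pr(1,2,m)$ is the same for all $m$.*

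**Proof.** Let $\bar q<1$ be the average of the numbers $q_m=\Pr(1,1,m)$, so that $\Pr(\tau_R>k)=\bar q^{\,k}$. Draw the BW actions for state $1$ in advance, in blocks of length $M$, and put $Q_j=q_m$ if the $j$th action is $m$. Then $\Pr(\tau_B>k)=\mathbb E[Q_1\cdots Q_k]$.

Fix $k\ge1$, put $W=Q_1\cdots Q_{k-1}$, and let $j$ be in the same block as $k$. Interchanging positions $j$ and $k$ preserves the law of the sequence. If $j\ge k$, it also preserves $W$, so $\mathbb E[W(Q_j-Q_k)]=0$. If $j<k$, let $V\ge0$ be the product $W$ with the factor $Q_j$ omitted. Averaging over the interchange gives
$$
\mathbb E[W(Q_j-Q_k)]=\tfrac12\,\mathbb E\big[V(Q_j-Q_k)^2\big]\ge0 .
$$
The $Q_j$ in a block always have average $\bar q$. Averaging over $j$ therefore yields $\Pr(\tau_B>k)\le\bar q\,\Pr(\tau_B>k-1)$, and the tail inequality follows by induction. If the $q_m$ are not all equal, it is strict at $k=2$, since $V=1$ for $j=1$. Summing over $k$ gives the claims about expectations. □

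Comparing all tails also avoids a faulty step in [6], namely the assertion $\mathbb E[\tau_B\mid\tau_B\le M]\le\mathbb E[\tau_R\mid\tau_R\le M]$. For $M=2$ and $(q_1,q_2)=(0,1)$, its two sides are $3/2$ and $4/3$.

## 4. A Counter-Proof for $N\ge3$

**Definition 1.** *For $m\in A$, let*
$$
\bar p_{-m}:=\frac1{M-1}\sum_{k\ne m}\Pr(1,N,k),
$$
*and let*
$$
\Delta:=\frac1{M^2}\sum_{m=1}^M\Pr(1,1,m)\big(\Pr(1,N,m)-\bar p_{-m}\big).
$$

The next statement is Theorem 3 of [6], with the bound (3) and an explicit range of $c$ added.

**Theorem 2.** *Let $N\ge3$ and $M\ge2$.*

1. *Suppose that some $c\in(0,1)$ satisfies*
$$
\Pr(n,N,m)\ge c\quad\text{for all } n\in S,\ m\in A \tag{1}
$$
*and*
$$
\Delta>\frac{(1-c)^3}{c}. \tag{2}
$$
*Then $\mathbb E[\tau_B]>\mathbb E[\tau_R]$. In fact, (1) alone implies*
$$
c\,\big(\mathbb E[\tau_B]-\mathbb E[\tau_R]\big)\ge\Delta-(1-c)^3, \tag{3}
$$
*so (2) may be weakened to $\Delta>(1-c)^3$.*

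2. *For every $c$ with $\frac{4M^2}{4M^2+1}<c<1$, there are MDPs with*
$$
\begin{aligned}
\Pr(1,1,1)&=\tfrac{1-c}2, &\qquad \Pr(1,1,m)&=0\ \text{ for } m\ne1,\\
\Pr(1,N,1)&=\tfrac{1+c}2, & \Pr(n,N,m)&=c\ \text{ for }(n,m)\ne(1,1),
\end{aligned} \tag{4}
$$
*and all of them satisfy (1) and (2).*

The quantity $\Delta$ measures what RAS gains at the second epoch from being allowed to repeat its first action. The theorem says that a gain above $(1-c)^3$ is too large for BW to recover later.

**Proof.** Put $b=\Pr(\tau_B>2)$ and $r=\Pr(\tau_R>2)$. By (1), each step reaches the goal with probability at least $c$, whatever the history. Thus $b\le(1-c)^2$, and from any history the expected remaining time is at most the geometric mean waiting time $1/c$.

The first action and transition have the same law under both strategies, so $\min(\tau_B,2)$ and $\min(\tau_R,2)$ have the same expectation. If the goal has not been reached after two epochs, BW needs at least one more step, while RAS needs at most $1/c$ more on average. Hence
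$$
\mathbb E[\tau_B]-\mathbb E[\tau_R]\ge b-\frac rc. \tag{5}
$$

At the second epoch the strategies differ only if the first action, say $m$, left the process in state $1$. For each $m$ this has probability $\Pr(1,1,m)/M$. BW then chooses uniformly among the other actions, and reaches the goal with probability $\bar p_{-m}$. RAS does the same, except that with probability $1/M$ it repeats $m$, which reaches the goal with probability $\Pr(1,N,m)$. Therefore
$$
b-r=\sum_{m=1}^M\frac{\Pr(1,1,m)}{M}\cdot\frac{\Pr(1,N,m)-\bar p_{-m}}{M}=\Delta. \tag{6}
$$
By (5) and (6),
$$
c\,\big(\mathbb E[\tau_B]-\mathbb E[\tau_R]\big)\ge cb-r=\Delta-(1-c)b\ge\Delta-(1-c)^3,
$$
which proves part 1.

For part 2, one completion of (4) sends the unassigned probability $1-c$ of each pair $(n,m)\ne(1,1)$ to state $2$. This is allowed because $2\notin\{1,N\}$. Every completion satisfies (1) and has $\Delta=(1-c)^2/(4M^2)$. So (2) reads $c>4M^2(1-c)$, which is the stated range. □

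## 5. An Exact Example

For the completion just described, both expectations can be found by hand for every $c\in(0,1)$. Put $a=(1-c)/(2M)$. The first transition stays in state $1$ with probability $a$, reaches the goal with probability $c+a$, and goes to state $2$ with probability $1-c-2a$. From state $2$, the expected remaining time is $1/c$.

If the process stays in state $1$, then action $1$ was used, and RAS starts afresh. BW must take another action, which leads to the goal with probability $c$ and to state $2$ otherwise, so its expected remaining time is $1/c$. Thus
$$
\mathbb E[\tau_B]=1+\frac ac+\frac{1-c-2a}{c},
\qquad
\mathbb E[\tau_R]=1+a\,\mathbb E[\tau_R]+\frac{1-c-2a}{c}.
$$
Solving gives
$$
\mathbb E[\tau_B]-\mathbb E[\tau_R]=\frac{1-a}{c}-\frac{1-2a}{c(1-a)}=\frac{a^2}{c(1-a)}>0 .
$$
This process violates Hypothesis 1 for all $N\ge3$, $M\ge2$ and $c\in(0,1)$. For instance, $M=2$ and $c=1/2$ give $\mathbb E[\tau_B]=7/4$ and $\mathbb E[\tau_R]=12/7$.

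## 6. Conclusions

The theorem of Carden and Walker follows from computing the value of one repeated action and placing the expected time remaining after two epochs between $1$ and $1/c$. Nothing about the choice of later actions is used. Inequality (3) therefore holds for any two strategies that agree with BW and RAS, respectively, during the first two epochs.

*How far can the condition be weakened?* Section 5 shows that $\Delta>(1-c)^3$ is not necessary. A characterization would have to account for later returns to states already visited.

*For which $c$ does every completion of (4) violate Hypothesis 1?* By (3), it suffices that $c>1-1/(4M^2)$. Whether some threshold below one works for all $M$ is not settled here.

## Abbreviations

| | |
|---|---|
| MDP | Markov Decision Process |
| RAS | Random Action Selection |
| BW | Balanced Wandering |
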